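# Near-optimal equalization of sparse channels at a cost independent of the channel memory

Claude

*Autonomous unpublished manuscript*

***Abstract*—Trellis detection of $q$-ary symbols on a channel of memory $M$ uses $q^M$ states, in general even when only three taps are nonzero. This paper shows that sparsity removes the memory from the cost of near-optimal detection. Consider a known linear channel with i.i.d. uniform symbols, white Gaussian noise and long packets. We construct an equalizer whose symbol error rate is within $\delta$ of the maximum a posteriori (MAP) rate, after an SNR allowance of a factor $1+\varepsilon$. Its cost per symbol depends only on the constellation, on $\varepsilon$ and $\delta$, and on a bound for the ratio of the $\ell_1$ and $\ell_2$ norms of the taps. The same holds for Volterra channels of bounded order in which the present symbol enters additively, with a fixed share of the $\ell_1$ norm. For any NARMA channel with $s\ge3$ input lags, pilots of density $\varepsilon$ permit exact MAP detection at cost $\exp(O(\varepsilon^{-(s-2)}))$ per symbol. Under an exponential one-way function hypothesis, the exponent $s-2$ is optimal. Finally, the capacity of a Volterra channel with $s$ input lags can be approached at a cost per symbol independent of the delays. The constants are very large, and no practical receiver is claimed.**

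***Index Terms*—Equalizers, sparse channels, nonlinear systems, MAP detection, computational complexity.**

## I. INTRODUCTION

Terrestrial broadcast, wideband radio and underwater acoustic links often have a few strong echoes spread over a long delay. A saturating amplifier adds a few nonlinear terms. Compressed sensing exploits this structure when the channel is *estimated*. The receiver must then *detect* the data, and it is natural to ask whether sparsity helps there too.

Two families of equalizers are in common use. Inversion methods are cheap but suboptimal in noise. For example, Mileounis et al. [1] estimate sparse Nonlinear AutoRegressive Moving Average (NARMA) channels with linear complexity. They observe that the inverse is equally sparse when the present symbol enters linearly, although that inverse may be unstable. Trellis methods [2], [3] are optimal, but their cost is exponential in the memory.

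Several authors have sought trellis performance at a cost governed by the number of taps. Benvenuto and Marchesani [4] proposed a multi-trellis algorithm, and McGinty et al. [5] a parallel-trellis one. Mietzner et al. [6] found that the first saves nothing once all dependencies are included, and that the second is exact only when the taps lie on a common coarse grid. Colavolpe and Germi [7] use belief propagation, which has no general optimality guarantee. For two-dimensional channels, Ordentlich and Roth [8] proved that exact sequence detection is NP-hard.

This paper proves that the goal can be reached, for all delay patterns, if an arbitrarily small loss is accepted. There are four results.

1. Without pilots, near-MAP performance has a cost independent of both the memory and the number of terms. This holds for linear channels with bounded $\ell_1/\ell_2$ ratio. It also holds for the invertible channels of [1] with bounded order, bounded relative $\ell_1$ norm and no input–output cross terms.
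2. With a small density of pilots, exact MAP detection has memory-independent cost on every NARMA channel with a fixed number of input lags.
3. Rates close to capacity have memory-independent cost on Volterra channels with a fixed number of input lags.
4. Under a one-way function hypothesis, the exponent in the second result is optimal.

Section II gives the model and reviews related methods. Section III describes the equalizer and its guarantees, and Section IV gives the lower bound. Section V concludes. The theorems are proved in the Appendix.

## II. SPARSE CHANNELS AND MAP DETECTION

Let $\mathcal X\subset\mathbb C$ be a constellation of $q\ge2$ points in the unit disc, with mean zero and minimum distance $\rho$. Except in Section III-D, the symbols $x_n$, $n\in\mathbb Z$, are i.i.d. and uniform on $\mathcal X$. A NARMA channel is

$$y_n=f(y_{n-1},\dots,y_{n-M_y},x_n,\dots,x_{n-M})+\eta_n, \tag{1}$$

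where $M\geq1$ and the $\eta_n\sim\mathcal{CN}(0,\sigma^2)$ are i.i.d. and independent of the input. Its *input lags* are the delays $d$ such that $f$ depends on $x_{n-d}$.

A Volterra channel of order $p$ is

$$y_n=z_n+\eta_n,\qquad z_n=\sum_i c_i\phi_i(n), \tag{2}$$

where each $\phi_i(n)$ is a monomial of degree at most $p$ in $x_n,\dots,x_{n-M}$ and their conjugates. If $f$ is a polynomial with no term that mixes inputs and outputs, the receiver reduces (1) to (2) by subtracting the output terms.

The receiver knows the channel and $\sigma$, and must detect a packet $x_1,\dots,x_N$. Its symbol error rate (SER) is the expected fraction of wrong decisions. Let $P^*(\sigma^2)$ be the SER of the symbolwise MAP detector that sees every output and every symbol outside the packet. No detector using these observations does better.

*Cost* counts arithmetic operations, comparisons and exponentials. In Theorems 2 and 3 an evaluation of $f$ also counts as one operation. Quantities that depend only on the channel and on $N$ are precomputed. Buffer length and latency still grow with $M$. Logarithms are natural.

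### A. Local methods for inference

Cutting a graph into small pieces and solving each exactly goes back to Lipton and Tarjan [9]. Jung et al. [10] use related ideas for approximate MAP optimization on graphs of polynomial growth. Theorems 2 and 3 apply this technique.

The closest work to Theorem 1 is that of El Alaoui and Montanari [11]. They show that local estimators are nearly optimal on amenable graphs when a small fraction of the unknowns is revealed. We use a chain-rule argument of the kind that underlies such results. Here, however, no symbol is revealed, and the interference graph may have unbounded degree. The main new step shows that a small surplus of SNR can do the work of the revealed symbols, even if the channel has spectral nulls or an unstable inverse.

## III. THE CELL EQUALIZER

The equalizer divides the packet into *cells* of bounded size and detects each cell from its own outputs. A cell need not be an interval: its elements differ by short integer combinations of the significant delays. Table I summarizes the procedure. At very high and very low SNR the proof uses simpler rules.

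**TABLE I. CELL EQUALIZER**

| Step | Description | Cost per symbol |
|---|---|---|
| 1 | Select a bounded set $D$ of significant lags | precomputed |
| 2 | Cut $\{1,\dots,N\}$ into cells by Lemma 1 | precomputed |
| 3 | Approximate the channel by a bounded number of terms | precomputed |
| 4 | In each cell $K$, compute the law of each $x_n$, $n\in K$, given $y_K$ under the approximate channel | $O(1)$ |
| 5 | Output the most probable value of each symbol | $O(1)$ |

### A. Cutting the time axis

Let $D=\{0,d_1,\dots,d_r\}\subset\mathbb Z$ have $s=r+1\ge2$ elements. Call two indices *adjacent* if both lie in $n-D$ for some $n$. The following lemma is a Følner-type argument. Its bounds do not involve the sizes of the delays.

**Lemma 1.** *For every finite $S\subset\mathbb Z$ and integer $L\ge1$, there is $P\subset S$ with $|P|\le r|S|/L$ such that $S\setminus P$ splits into mutually nonadjacent pieces of size at most $(4L)^r$.*

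*Proof.* Put $Q_j=\{\sum_i a_id_i: a_i\in\mathbb Z,\ |a_i|\le j\}$. Since $2^r$ translates of $Q_L$ cover $Q_{2L}$, some $j\in[L,2L-1]$ satisfies

$$|Q_j|/|Q_{j+1}|\ge2^{-r/L}\ge1-r/L .$$

Let $S'$ be the unprocessed part of $S$. We have $\sum_t|S'\cap(t+Q_j)|=|S'||Q_j|$, and likewise for $j+1$. So for some $t$ the set $S'\cap(t+Q_{j+1})$ is nonempty, and at least a fraction $1-r/L$ of it lies in $t+Q_j$.

Make this inner part a piece, put the rest of the set in $P$, delete both from $S'$, and repeat. Adjacent indices differ by an element of $Q_1$, so the piece has no neighbor left in $S'$. Finally, $|Q_j|\le(4L)^r$. ∎

Given a partition of $\{1,\dots,N\}$, call $n$ *$D$-interior* if $n-D$ lies in the cell of $n$. Take as cells the pieces of Lemma 1 and the singletons of $P$. An index $n$ is $D$-interior whenever $n-D$ lies in the packet and avoids $P$. The number $\nu$ of other indices therefore satisfies

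$$\nu\le s^2N/L+2\max_{d\in D}|d| . \tag{3}$$

### B. Error rate without pilots

**Theorem 1.** *Fix $\mathcal X$, $p\ge1$, $B\ge1$ and $\varepsilon,\delta\in(0,1)$. There is a constant $C=C(\mathcal X,p,B,\varepsilon,\delta)$ with the following property. Suppose that the channel (2) has one of the forms*

*(a) $z_n=\sum_{d=0}^Mh_dx_{n-d}$, with $h\neq0$ and $\|h\|_1\le B\|h\|_2$;*

*(b) $z_n=b_0x_n+f_0(x_{n-1},\dots,x_{n-M})$, of order at most $p$, with $b_0\ne0$ and $\|c\|_1\le B|b_0|$.*

*Then for every $M$, every $\sigma>0$ and every $N\ge CM$, there is an equalizer that reads only $y_1,\dots,y_N$, costs at most $C$ per symbol, and satisfies*

$$\mathrm{SER}\le P^*\big((1+\varepsilon)\sigma^2\big)+\delta . \tag{4}$$

Every linear channel with $s$ taps satisfies (a) with $B=\sqrt s$. One constant thus serves all such channels, whatever their gains, delays, zeros and SNR. Case (b) is the form singled out for inversion in [1, Sec. III-D], without cross terms. Stability of the inverse is not required.

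For most noise levels the SNR allowance can be dropped. Since $P^*$ is nondecreasing and lies in $[0,1]$,

$$\int\big[P^*((1+\varepsilon\delta)\sigma^2)-P^*(\sigma^2)\big]\,d\log\sigma^2\le\varepsilon\delta .$$

Apply the theorem with $\varepsilon\delta$ in place of $\varepsilon$. Then $\mathrm{SER}\le P^*(\sigma^2)+2\delta$ outside a set of values of $\log\sigma^2$ of measure at most $\varepsilon$.

### C. Sparse NARMA channels with pilots

A *pilot* is a symbol whose value the receiver knows. With pilots, the structural assumptions are unnecessary.

**Theorem 2.** *Let (1) have $s\ge3$ input lags, and let $\sigma\ge0$. The function $f$ is arbitrary and may vary with $n$. Assume that the initial outputs and the symbols outside the packet are known. For every $\varepsilon\in(0,1)$ there is a set of at most $\varepsilon N$ pilot positions, depending only on the lags, $N$ and $\varepsilon$, such that all posterior symbol probabilities and a most likely sequence can be computed exactly at cost*

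$$\exp\big(C_{s,q}\,\varepsilon^{-(s-2)}\big)\quad\text{per symbol.} \tag{5}$$

For three input lags this is $\exp(O(1/\varepsilon))$. The output lags do not enter the exponent, because past outputs are observed.

### D. Coded transmission

For the channel (2), let $\mathcal C=\lim_NN^{-1}\max I(x;y_1^N)$, where the maximum is over all laws of $\mathcal X$-valued inputs. By Fano's inequality no higher rate is achievable.

**Theorem 3.** *For every $s\ge2$, $q$ and $\varepsilon>0$ there is a constant $C(s,q,\varepsilon)$ with the following property. Every channel (2) with $s$ input lags and $\sigma>0$ has codes of increasing length, with rate at least $\mathcal C-\varepsilon$ and block error probability tending to zero, whose encoding and decoding cost at most $C(s,q,\varepsilon)$ per symbol.*

## IV. A MATCHING LOWER BOUND

The lower bound rests on an unproved hypothesis. It is a nearly injective, exponential-strength form of Goldreich's conjecture on local one-way functions [12].

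**Hypothesis 1.** *There are constants $\Delta$, $c_0>0$ and maps $F_k:\{\pm1\}^k\to\{\pm1\}^{m}$, $m\le\Delta k$, with these properties.*

- *Each output depends on at most $\Delta$ inputs, and each input affects at most $\Delta$ outputs.*
- *A uniform $w$ is the only preimage of $F_k(w)$ with probability $1-o(1)$.*
- *For large $k$, no circuit of size $2^{c_0k}$ finds a preimage of $F_k(w)$ with probability at least $1/2$.*

**Theorem 4.** *Assume Hypothesis 1 and fix $s\ge3$. There are a constellation, a noise-free polynomial recursion (1) with $s$ input lags, and constants $c,C,\delta_0>0$ with the following property. For every large $L$ one can choose the delays, the initial outputs and a length $T\le CL^{s-1}$ so that $M\le CL^{s-2}$ and, for packets whose length is a multiple of $T$:*

*1) the MAP error rate without pilots tends to zero as $L\to\infty$;*

*2) for every fixed set of pilot positions of density at most $c/L$, every Boolean circuit that detects the packet with $\mathrm{SER}\le\delta_0$ has size at least $\exp(cL^{s-2})$.*

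Take $N=T$ and $L$ of order $\min\{1/\varepsilon,M^{1/(s-2)}\}$. Together with Theorem 2 and the ordinary trellis, this identifies the logarithm of the worst-case packet cost, for this constellation, as

$$\Theta\big(\min\{M,\ \varepsilon^{-(s-2)}\}\big).$$

In particular, under the hypothesis, three input lags can force a cost exponential in $M$ when there are no pilots. Theorem 1 therefore cannot extend to all sparse NARMA channels, noise-free ones included.

## V. CONCLUSIONS

For the channels of Theorem 1, the cost of approaching MAP performance is controlled by an $\ell_1$ measure of sparsity and not by the memory. For general sparse NARMA channels, a small density of pilots has the same effect, with an exponent that is optimal under Hypothesis 1. The constant in Theorem 1 is much larger than (5). Finding its true order, and treating unknown channels, remain open.

## APPENDIX

### A. Proof of Theorem 1

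Rescale the output so that $\|h\|_2=1$ in case (a) and $b_0=1$ in case (b). Then $\|c\|_1\le B$ and $|z_n|\le B$. A *constant* depends only on $\mathcal X,p,B,\varepsilon,\delta$.

We use Maurey's lemma [13]. Let $X=\sum c_iX_i$ with $\mathbb E|X_i|^2\le1$ and $\sum|c_i|\le B'$. Then some combination of at most $k$ of the $X_i$, with coefficients of $\ell_1$ norm at most $B'$, approximates $X$ with mean square error at most $B'^2/k$.

The first lemma brings both cases to a common form. In case (a) it is a decision-feedback front end, chosen so that its $\ell_1$ norm is controlled.

**Lemma 2.** *For each $\theta>0$ there are $A=A(\theta,B,p)\geq2$, a set $D_1\subset[-AM,AM]$ with $0\in D_1$ and $2\le|D_1|\le A$, a filter $g$ supported on $D_1$ with $\|g\|_1\le A$, and a polynomial $f_1$ with at most $A$ terms and order at most $p$, such that*

$$u_n(x):=x_n+f_1(x_{n-d}:d\in D_1,\ d>0)$$

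*satisfies $\mathbb E|(g*z)_n-u_n(x)|^2\le\theta$.*

*Proof.* In case (b), let $g$ be the unit impulse and apply Maurey's lemma to $f_0$.

In case (a), let $H$ be the frequency response. Write $|H|^2=1+\Omega+\overline\Omega$, where $\Omega$ is strictly causal and its coefficients have $\ell_1$ norm at most $B^2$. For $\tau>0$ put

$$\Lambda=e^{2\tau\Omega},\qquad \Gamma=\Lambda\,\overline H\,\frac{1-e^{-\tau|H|^2}}{|H|^2},$$

where the quotient is defined by its power series. Then $\Lambda-1$ is strictly causal, and

$$\Gamma H=\Lambda-e^{-\tau}e^{\tau(\Omega-\overline\Omega)} .$$

The last term has modulus $e^{-\tau}$ at every frequency. Hence $z$ filtered by $\Gamma$ differs from $x$ filtered by $\Lambda$ by at most $e^{-2\tau}$ in mean square. Take $\tau$ large in terms of $\theta$.

The $\ell_1$ norm of the coefficients is submultiplicative. So the series for $\Lambda$ and $\Gamma$ converge in that norm, with bounds and rates depending only on $\tau$ and $B$. Truncating them after a bounded number of terms leaves lags of size $O(M)$. Now apply Maurey's lemma to the truncation of $\Gamma$, with $X_i=z_{n-i}$, and to that of $\Lambda-1$, with $X_i=x_{n-i}$. Here $\mathbb E|z_n|^2\le1$. ∎

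The next lemma inverts $u$ inside each cell, without knowledge of the initial state. It uses the finite alphabet, as do the error propagation bounds of Duttweiler et al. [14]. Each time a wrong hypothesis is forced into another error, it is exposed with probability at least $1/q$.

**Lemma 3.** *Consider a partition of the packet in which all but $\nu$ indices are $D_1$-interior. For each interior $n$, let $\tilde u_n$ be any random variable with*

$$\Pr\{|\tilde u_n-u_n(x)|\ge\rho/4\}\le\beta,\qquad 0<\beta<1.$$

*In each cell, let $\hat a$ be a symbol vector that minimizes the number of interior $n$ with $|\tilde u_n-u_n(a)|\ge\rho/4$. Break ties in a fixed order. Then*

$$\frac1N\sum_n\Pr\{\hat a_n\ne x_n\}\le2q\beta\Big(q+\log\frac1\beta\Big)+\frac{\nu}{N}\,q\log(2q). \tag{6}$$

*Proof.* For $a\in\mathcal X^N$, let $e(a)$ count the $n$ with $a_n\ne x_n$. Let $m(a)$ count the interior $n$ with $|u_n(a)-u_n(x)|\ge\rho/2$. By the triangle inequality and the minimality of $\hat a$, we have $\mathbb E\,m(\hat a)\le2\beta N$. Put $\gamma=q/(q-1)\le2$ and

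$$Z=\sum_{a\in\mathcal X^N}\beta^{m(a)}\gamma^{e(a)} .$$

We bound $\mathbb EZ$ one index at a time. Fix $a_j$ and $x_j$ for $j<n$, sum the factor of index $n$ over $a_n$, and average over $x_n$. A non-interior index gives at most $2q$.

For interior $n$ we have $u_n(a)-u_n(x)=a_n-x_n-t$, where $t$ is fixed by the past. Say that $a_n$ *matches* if this difference has modulus less than $\rho/2$. At most one value matches.

- If $|t|<\rho/2$, the match is $a_n=x_n$, and it has weight $1$.
- If $|t|\ge\rho/2$, then with probability at least $1/q$ the symbol $x_n$ maximizes $\mathrm{Re}(\bar tx)$ over $\mathcal X$. In that event $|a_n-x_n-t|\ge|t|$ for all $a_n$, and nothing matches. The expected weight of a match is therefore at most $\gamma(1-1/q)=1$.

The values that do not match have total weight at most $2q\beta$. Hence $\mathbb EZ\le(1+2q\beta)^N(2q)^\nu$.

Since $\beta^{m(\hat a)}\gamma^{e(\hat a)}\le Z$, Jensen's inequality gives

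$$\mathbb E\,e(\hat a)\log\gamma\le2\beta N\log(1/\beta)+2q\beta N+\nu\log(2q).$$

Now use $\log\gamma\ge1/q$. ∎

The third lemma shows that a cell learns little from the rest of the observations. Complements are taken in $\mathbb Z$.

**Lemma 4.** *Suppose that $z_n$ is within mean square distance $\theta$ of a function of $x_{n-D}$, where $0\in D$. Consider a partition in which all but $\nu$ indices are $D$-interior. Then*

$$\sum_KI(y_K;\,x_{K^c},y_{K^c})\le\frac{p+1}{\sigma^2}\big(\theta N+B^2(\nu+M)\big). \tag{7}$$

*Proof.* By the chain rule, independence of the symbols, and data processing, the term for $K$ is at most

$$I(y_K;x_{K^c}\mid x_K)+I(x_K;y_{K^c}\mid x_{K^c}).$$

The divergence between $\mathcal{CN}(z,\sigma^2)$ and $\mathcal{CN}(z',\sigma^2)$ is $|z-z'|^2/\sigma^2$. So this sum is at most

$$\sigma^{-2}\Big[\sum_{n\in K}\mathbb E\,\mathrm{Var}(z_n\mid x_K)+\sum_{n\notin K}\mathbb E\,\mathrm{Var}(z_n\mid x_{K^c})\Big]. \tag{8}$$

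Let $z_n=\sum_Sz_{n,S}$ be the orthogonal Hoeffding decomposition, in which $z_{n,S}$ depends on $x_S$. Only sets with $|S|\le p$ occur. For any index set $E$,

$$\mathbb E\,\mathrm{Var}(z_n\mid x_E)=\sum_{S\not\subset E}\mathbb E|z_{n,S}|^2 .$$

Let $K(n)$ be the cell of $n$, taken empty outside the packet, and put $v_n=\mathbb E\,\mathrm{Var}(z_n\mid x_{K(n)})$. A set $S$ meets at most $p$ cells. If it meets one other than $K(n)$, it contributes to $v_n$. The sum of (8) over $K$ is therefore at most $(p+1)\sigma^{-2}\sum_{n=1}^{N+M}v_n$. Finally, $v_n\le\theta$ for interior $n$, and $v_n\le B^2$ always. ∎

We now prove the theorem. Put $\delta'=\delta/11$.

*Step 1: a local inverse.* Choose $\beta$ so that the first term in (6) is at most $\delta'$. Apply Lemma 2 with $\theta=\beta\rho^2/128$. Then $|(g*z)_n-u_n(x)|\ge\rho/8$ has probability at most $\beta/2$.

Call a perturbation $\zeta$ *small* if, for all $n$,

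$$\Pr\{|\zeta_n|\ge\rho/(8A)\}\le\beta/(2A).$$

For such $\zeta$, the variables $\tilde u=g*(z+\zeta)$ satisfy the hypothesis of Lemma 3. Write $\hat a(z+\zeta)$ for the resulting decisions. Within a cell they depend only on $z+\zeta$ in that cell.

By Lemma 1 and (3), if $N/M$ exceeds a constant, there is a partition $\mathcal P_1$ into cells of at most a constant size $N_1$ with

$$q\log(2q)\,\nu_1/N\le\delta'/2 .$$

Here $\nu_1$ counts the indices that are not $D_1$-interior.

*Step 2: extreme noise levels.* There is a constant $\sigma_0>0$ such that $\eta$ is small for $\sigma\le\sigma_0$. Then $\hat a(y)$, found by enumeration in each cell of $\mathcal P_1$, has SER at most $2\delta'$, and (4) holds.

At the other extreme, the Gaussian bound used in (8) and stationarity give

$$I\big(x_n;\,y,(x_j)_{j\ne n}\big)\le\sigma^{-2}\sum_S|S|\,\mathbb E|z_{0,S}|^2\le pB^2/\sigma^2 .$$

If $\sigma\ge\sigma_1:=B\sqrt p/\delta$, Pinsker's inequality gives $P^*\ge1-1/q-\delta$, and a fixed guess satisfies (4). From now on $\sigma_0\le\sigma\le\sigma_1$.

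*Step 3: using the surplus SNR.* For the analysis, take independent $\xi_n\sim\mathcal{CN}(0,\varepsilon\sigma^2)$ and set

$$y'=y+\xi,\qquad w=y-\xi/\varepsilon .$$

The noises $y'-z$ and $w-z$ are jointly circular Gaussian and uncorrelated, hence independent. Their variances are $(1+\varepsilon)\sigma^2$ and $(1+1/\varepsilon)\sigma^2$. Thus $y'$ is the observation of the benchmark in (4), and $w$ is an additional weak observation.

We use a deconvolution kernel, as in [15]. Fix a probability density $\kappa$ on $\mathbb C$ whose Fourier transform is smooth and compactly supported. The normalized squared modulus of a band-limited Schwartz function is an example. Scale it so that an i.i.d. sequence $\zeta$ with density $\kappa$ is small, and take $\zeta$ independent of everything else.

Dividing Fourier transforms gives a real Schwartz function $\tilde\kappa$ whose convolution with the density of $w_n-z_n$ is $\kappa$. The transform of $\tilde\kappa$ has fixed compact support, and its derivatives are bounded uniformly for $\sigma\le\sigma_1$. So $\|\tilde\kappa\|_{L^1}\le R_0$ for a constant $R_0\ge1$. Put $R=R_0^{N_1}$.

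*Step 4: large cells.* The constants $N_1$ and $R$ are now fixed. By Maurey's lemma, choose a set $D_2\supset D_1$ of constant size such that $z_n$ is very close to a function of $x_{n-D_2}$. Then apply Lemma 1 to $D_2$ with a large constant $L$. By (3) and (7), if $N/M$ exceeds a constant, we obtain a partition $\mathcal P_2$ into cells of at most a constant size $N_2$ with

$$q\log(2q)\frac{\nu_2}N\le\frac{\delta'}2,\qquad \frac1N\sum_{K\in\mathcal P_2}I(y_K;x_{K^c},y_{K^c})\le\frac{\delta'^2}{2q^2R^2N_1}. \tag{9}$$

The *subcells* are the nonempty intersections of cells of $\mathcal P_1$ and $\mathcal P_2$. For the partition into subcells, all but $\nu_1+\nu_2$ indices are $D_1$-interior. Use this partition in Lemma 3. The numbers $e_n=\Pr\{\hat a_n(z+\zeta)\ne x_n\}$ then have average at most $2\delta'$.

*Step 5: comparison with MAP.* For a subcell $J$, an index $n\in J$ and $b\in\mathcal X$, define

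$$\psi_b(w_J)=\int_{\mathbb C^J}\mathbf 1\{\hat a_n(w_J+v)=b\}\prod_{j\in J}\tilde\kappa(v_j)\,dv .$$

Then $|\psi_b|\le R$, and $\mathbb E[\psi_b(w_J)\mid x]=\Pr\{\hat a_n(z+\zeta)=b\mid x\}$. Let $U$ be any observation such that $(x,U)$ is independent of $w_J-z_J$ and of $\zeta$. The same identity holds conditionally on $U$, and so

$$\sum_b\mathbb E\,\big|\mathbb E[\psi_b(w_J)\mid U]-\Pr\{x_n=b\mid U\}\big|\le2e_n . \tag{10}$$

Order the subcells of each $K\in\mathcal P_2$. For $J\subset K$, let $V$ consist of $y'_K$ and the values of $w$ on the earlier subcells of $K$. Put

$$G=(x_{K^c},y'_{K^c}),\qquad i_J=I(w_J;G\mid V).$$

Both $U=V$ and $U=(V,G)$ are allowed in (10). Pinsker's inequality gives

$$\mathbb E\,\big|\mathbb E[\psi_b\mid V,G]-\mathbb E[\psi_b\mid V]\big|\le R\sqrt{2i_J}.$$

Combining these bounds,

$$\sum_b\mathbb E\,\big|\Pr\{x_n=b\mid V,G\}-\Pr\{x_n=b\mid V\}\big|\le4e_n+qR\sqrt{2i_J}. \tag{11}$$

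The pair $(V,G)$ contains everything the benchmark sees, whereas $V$ is a randomized function of $y_K$. So the MAP rule for $x_n$ based on $y_K$ alone exceeds the benchmark's error at $n$ by at most the right side of (11).

By the chain rule and data processing,

$$\sum_{J\subset K}i_J=I(w_K;G\mid y'_K)\le I(y'_K,w_K;G)\le I(y_K;x_{K^c},y_{K^c}).$$

Cauchy–Schwarz and (9) now give

$$\frac{qR}N\sum_J|J|\sqrt{2i_J}\le qR\Big(\frac{2N_1}N\sum_Ji_J\Big)^{1/2}\le\delta' .$$

The cellwise MAP rule thus has SER at most $P^*((1+\varepsilon)\sigma^2)+9\delta'$.

*Step 6: cost.* Replace $z$ by a $k$-term Maurey approximation. The divergence between the true and approximate laws of $(x,y_K)$ is at most $N_2B^2/(k\sigma_0^2)$. For a large constant $k$, their total variation distance is at most $\delta'$. The cellwise MAP rule of the approximate model therefore loses at most $2\delta'$ on the true channel, which gives (4).

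In the approximate model, $x_K$ and $y_K$ involve at most $N_2(1+pk)$ symbols. Enumerating their values has constant cost. ∎

### B. Proof of Theorem 2

Shift the lag set $D$ so that it contains $0$, and put $r=s-1\ge2$. Given the outputs, the posterior is proportional to a product of factors, one for each output. The $n$th factor is the noise density at $y_n-f(\cdot)$, or an indicator if $\sigma=0$. The symbols in one factor are pairwise adjacent, and each symbol occurs in $s$ factors.

Apply Lemma 1 with $L=\lceil r/\varepsilon\rceil$ and place the pilots on $P$. The posterior then factorizes over pieces of size at most $m=(4L)^r$.

Treat each piece recursively. A set of size $m'<2\cdot4^r$ is handled by enumeration. For a larger set, apply Lemma 1 with $L'=\lfloor(m'/2)^{1/r}/4\rfloor$. This removes at most $16r\,m'^{\,1-1/r}$ indices and leaves nonadjacent parts of size at most $m'/2$. Enumerate the values of the removed symbols. For each choice, the sum over the other symbols is a product of sums over the parts.

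Along one branch of the recursion, the number of enumerated symbols is at most

$$W=2\cdot4^r+16r\sum_{i\ge0}(m/2^i)^{1-1/r}=O_r(L^{r-1}).$$

The full sum thus costs $q^W$ times a polynomial in $m$. Repeating it with one symbol fixed gives each marginal. Replacing sums by maxima gives a most likely sequence. Since $r-1=s-2\ge1$, the polynomial factors are absorbed in (5). ∎

### C. Proof of Theorem 3

Assume $\mathcal C>\varepsilon$, and shift the lags so that $0\in D$. The outputs are independent given the input, so $I(x;y_E)$ is subadditive in the index set $E$. In particular, $\max I(x;y_1^N)\ge N\mathcal C$.

Partition the packet by Lemma 1. The interior outputs of a cell $K$ depend only on $x_K$. They form a channel of some capacity $\mathcal C_K$, and these channels are independent. Every other output carries at most $s\log q$ nats. By (3), a constant $L$ gives

$$\sum_K\mathcal C_K\ge N(\mathcal C-\varepsilon/4)$$

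for all large $N$.

Collect the cells into groups of between $N_0$ and $2N_0$ symbols, leaving fewer than $N_0$ unused. Give the cells independent capacity-achieving inputs. The information density $\imath$ of a group is a sum of independent terms $\log\Pr(x_K\mid y)-\log\Pr(x_K)$, where $y$ denotes the interior outputs of $K$. Their second moments are bounded in terms of $q^{|K|}$ alone.

Feinstein's lemma [16] provides, for every $t>0$, a code with $m$ words and maximal error at most $\Pr\{\imath\le\log m+t\}+e^{-t}$. It is decoded by threshold tests on $\imath$. Fix $\varepsilon'>0$. By Chebyshev's inequality, a constant $N_0$ suffices for each group to carry a whole number of bits, within $\varepsilon N_0/8$ nats of its capacity, with maximal error at most $\varepsilon'$. These inner codes have constant cost. For large $N$ they carry at least $N(\mathcal C-\varepsilon/2)$ nats in total.

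For every rate below one, there is an infinite family of binary codes that correct a fixed positive fraction of errors and have linear-time encoding and decoding [17]. Use one of rate $1-\varepsilon/(2\log q)$ as an outer code. For outer length $n'$, take

$$N=\Big\lceil \frac{n'\log2}{\mathcal C-\varepsilon/2}\Big\rceil .$$

Since $\mathcal C\le\log q$, the overall rate is at least $\mathcal C-\varepsilon$ for large $n'$.

Given the codeword, the groups fail independently. With probability tending to one, at most $2\varepsilon'N\log_2q$ bits are wrong. This is within the correction radius if $\varepsilon'$ is small in terms of $q$ and $\varepsilon$. ∎

### D. Proof of Theorem 4

Put $a=s-2\ge1$ and $k=\lfloor L^a/\Delta\rfloor$. Constants here depend only on $s$, $\Delta$ and $c_0$. We build a channel that evaluates $F_k$ while the data symbols mask every intermediate value.

*Routing.* Every permutation of tokens on the grid $\{0,\dots,L-1\}^a$ can be carried out in $R=(2a-1)L$ rounds of swaps along disjoint edges. This follows from the routing-number bounds $\mathrm{rt}(\text{path on }L\text{ vertices})\le L$ and $\mathrm{rt}(G\times G')\le2\,\mathrm{rt}(G)+\mathrm{rt}(G')$ in [18].

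Place the inputs of $F_k$ at distinct grid points, and do the same for its outputs. By König's theorem, the dependency graph is a union of $\Delta$ matchings. Extend each to a permutation and route it.

Add the drift $(1,\dots,1)$ to every round. The displacement in a round is then a sum of at most $a+1$ positive unit vectors. Perform it in $a+1$ steps, each adding zero or one such vector. There are $\ell=(a+1)R$ steps in all, and coordinates stay below $W=2aL$.

Represent position $v$ at step $t$ by the time

$$1+tW^a+\sum_{i=1}^av_iW^{i-1}\in[1,T],\qquad T=(\ell+1)W^a .$$

Each step advances time by a nonzero element of the $s$-element set

$$D=\{0,\ W^a,\ W^a+1,\ W^a+W,\ \dots,\ W^a+W^{a-1}\}.$$

Thus $M=O(L^{s-2})$ and $T=O(kL)$. Each edge of the dependency graph becomes a path of $\ell+1\ge L$ times, leading from the time of its input to the time of its output.

Tokens that meet during a round started it at most two units below the meeting point in each coordinate. So each time lies on at most $A=3^a\Delta$ paths. Give these paths distinct *tracks* at that time.

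*The channel.* Take $q=2^{A+1}$. Label each symbol by one sign per track and one extra sign. At the time of input $i$, the extra sign is the secret $w_i$.

Along a path from input $i$, let $r_t$ be the input sign on the path's track at step $t$. The channel emits on that track

$$o_0=r_0w_i,\qquad o_t=r_t\,r_{t-1}\,o_{t-1},$$

so that $o_t=r_tw_i$. At the time of output $j$ it also emits the $j$th sign of $F_k(w)$. It can do so because each required $w_i$ equals $r_{\ell-1}o_{\ell-1}$ on the arriving path. Input signs that are neither secrets nor masks $r_t$ are emitted unchanged. Let $y_n$ be the integer whose binary digits record the emitted signs. Repeat the construction with period $T$.

The rule at time $n$ uses only inputs and past outputs at lags in $D$. It comes from a finite list that does not depend on $L$. Let further digits of $y_n$ hold the index of this rule, copied from $y_{n-T}$, and load these digits through the initial outputs. The recursion is now a single function on a finite set, hence a polynomial by interpolation.

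In each period, the signs $o_t$ and the copied signs are uniform, independent of each other, and independent of $w$. The only other information is $F_k(w)$. If this determines $w$, the outputs determine every symbol of the period. This proves the first claim.

*The reduction.* Suppose that a circuit of size $S$ has $\mathrm{SER}\le\delta_0$ with pilot density at most $c/L$. Some period has at most $3cT/L$ pilots and at most $3\delta_0T$ expected errors. With probability at least $1/2$, that period has at most $6\delta_0T$ errors.

Given $F_k(w)$, sample the other emitted signs of that period and all symbols outside it. This reproduces the true law of the outputs. Run the circuit for each of the at most $q^{3cT/L}$ possible values of the pilots in the period. One of these runs is the true one.

For large $k$, near-injectivity implies that every input $i$ starts a path. In each run, estimate $w_i$ by the majority of $o_t\hat r_t$ along one such path. A wrong majority needs at least $L/2$ symbol errors, and a symbol lies on at most $A$ paths. So with probability at least $1/2$, the true run gets at most

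$$12A\delta_0T/L=O(\delta_0k)$$

coordinates wrong. Search the Hamming ball of that radius around each estimate, testing candidates with $F_k$.

Since $T/L=O(k)$, small constants $c$ and $\delta_0$ make the number of runs times the size of the ball at most $2^{c_0k/2}$. After fixing the random choices, we have an inverting circuit of size at most $2^{c_0k/2}S\,k^{O(1)}$ that succeeds with probability at least $1/2$. Hypothesis 1 gives $S\ge2^{c_0k/3}$ for large $k$. Decreasing $c$ if necessary proves the second claim. ∎
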